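# Multilinear Sets with Cardinality Constraints and Doubly Exponentially Many Auxiliary Monomials

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen, Dash and Günlük described the convex hull of a cardinality constrained multilinear set with two monomials, using their intersection and union as auxiliary monomials. Given $m$ monomials, one can add any further monomials and impose this description on every pair. We construct instances on which this approach does attain the integer optimum, but only after $2^{2^{m-O(\sqrt{m\log m})}}$ monomials have been added, however they are chosen. Such instances exist for all cardinality bounds $0\le l<u$ with $u\ge2$, given at least $2^m+l$ variables. Without cardinality bounds, a Dedekind number of monomials always yields the best bound that the approach can give, so the exponent is asymptotically sharp. The lower bound persists when pairs are replaced by $k$-tuples with their exact convex hulls, for every fixed $k$, provided that $u-l>\binom{k}{\lfloor k/2\rfloor}$.

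***Keywords:*** binary polynomial optimization, cardinality constraint, auxiliary monomials, supermodular functions

## 1 Introduction

A polynomial in binary variables becomes linear once each of its monomials is given a variable of its own. Let $J$ be a set of $n$ indices and let $\mathcal S$ be a family of $m$ subsets of $J$, which we also call monomials. With bounds on the number of ones, this linearization produces the *cardinality constrained multilinear set* (CCMS)

$$X^{l,u}(\mathcal S)=\Big\{(\delta,z)\in\{0,1\}^{\mathcal S}\times\{0,1\}^J:\ \delta_S=\prod_{j\in S}(1-z_j)\ \ (S\in\mathcal S),\ \ l\le\sum_{j\in J}z_j\le u\Big\}.$$

For $l=0$ and $u=n$ this is, after complementing variables, the multilinear set of Del Pia and Khajavirad [8].

Crama and Rodríguez-Heck [7] found the convex hull for two monomials without cardinality bounds. Nested monomials were treated by Fischer, Fischer and McCormick [9] under a matroid constraint, and by Chen, Dash and Günlük [4] under two-sided bounds. The latter authors then settled the case of two arbitrary monomials $S_1,S_2$ [5], with auxiliary variables for $S_1\cap S_2$ and $S_1\cup S_2$. They point out that their inequalities apply to each pair of monomials of a larger instance, and they ask for an extension to any fixed number of monomials.

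This suggests a general method. Enlarge $\mathcal S$ to a family $\mathcal F$, and impose the description of [5], or its analogue for $k$ monomials, on all $k$-tuples from $\mathcal F$. Auxiliary monomials have been studied in [10], and the corresponding method for McCormick inequalities is well understood. By Khajavirad [13] and Schutte and Walter [16], its limit is the extended flower relaxation, and each extended flower inequality needs only polynomially many auxiliary monomials.

For the inequalities of [5], the natural choice of $\mathcal F$ is the closure of $\mathcal S$ under union and intersection. Its size is at most the Dedekind number $\mathrm{Ded}(m)$, the number of monotone Boolean functions of $m$ variables. Kleitman [14] showed that $\log\mathrm{Ded}(m)\sim\binom{m}{\lfloor m/2\rfloor}$, so $\log\log \mathrm{Ded}(m)=m-O(\log m)$. All logarithms are binary. One might hope that a far smaller family always does as well.

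We show that it does not. For large $m$, $0\le l<u$, $u\ge2$ and $n\ge 2^m+l$, we construct an instance for which the method with $k=2$ proves optimality, but only with families satisfying

$$\log\log|\mathcal F|\ \ge\ m-O\big(\sqrt{m\log m}\big).$$

The same holds for every fixed $k$ when $u-l>\binom{k}{\lfloor k/2\rfloor}$. Thus a convex hull description for three, four or any fixed number of monomials would not remove the obstacle. For $k=2$, $l=0$ and $u=n$, we also show that $\mathrm{Ded}(m)$ monomials always suffice to reach the limit of the method.

The closest earlier work concerns extensions of partial functions to submodular functions. Seshadhri and Vondrák [17] gave a minimal non-extendible partial function with exponentially many given values. Bhaskar and Kumar [2] showed that a certificate of non-extendibility can always be found within the lattice generated by the given sets. Our construction shows that their bound is nearly attained as a function of the number of given sets. We know of no earlier doubly exponential lower bound of this kind.

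Our results concern exact bounds, and the objective coefficients may be large. They do not bound extension complexity, since other auxiliary variables, such as those of disjunctive formulations [1], are not covered.

Section 2 defines the relaxations and proves the upper bound. Section 3 constructs an inequality for supermodular functions that has no short derivation. Section 4 deduces the lower bound for $k=2$, and Section 5 treats general $k$.

## 2 Preliminaries

### 2.1 Relaxations built from $k$ monomials

A *lattice* is a family of sets closed under union and intersection. We write $\langle\mathcal T\rangle$ for the smallest lattice containing $\mathcal T$, and $z(S)$ for $\sum_{j\in S}z_j$.

Fix $k\ge2$ and $\mathcal S\subseteq\mathcal F\subseteq2^J$. A *block* of $\mathcal F$ is a lattice $\langle T_1,\dots,T_k\rangle$ with $T_1,\dots,T_k\in\mathcal F$, not necessarily distinct. Let $\bar{\mathcal F}$ be the union of all blocks. Define

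$$R_k(\mathcal F)=\big\{(\delta,z)\in\mathbb R^{\bar{\mathcal F}}\times\mathbb R^J:\ (\delta|_{\mathcal B},z)\in\operatorname{conv}X^{l,u}(\mathcal B)\text{ for every block }\mathcal B\big\}.$$

This is a relaxation of $X^{l,u}(\mathcal S)$, and it gets stronger as $\mathcal F$ grows. The formulation of [5] is $R_2(\{S_1,S_2\})$. We have $|\bar{\mathcal F}|\le|\mathcal F|^2$ for $k=2$, and $|\bar{\mathcal F}|\le2^{2^k}|\mathcal F|^k$ in general.

### 2.2 Supermodular functions

The *slack* of a set function $\varphi$ at $(S,T)$ is $\varphi(S\cap T)+\varphi(S\cup T)-\varphi(S)-\varphi(T)$. We say that $\varphi$ is *supermodular on* a family $\mathcal G$ if the slack is nonnegative whenever all four sets lie in $\mathcal G$. The family need not be a lattice. If no family is named, we mean the whole power set. A function with all slacks zero is *modular*.

At a binary point, the slack of $\delta$ equals $\delta_{S\cap T}(1-\delta_S)(1-\delta_T)\geq 0$. Hence $\delta$ is supermodular on every block throughout $R_k(\mathcal F)$.

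For $j\notin S$, put $\partial_j\varphi(S)=\varphi(S\cup\{j\})-\varphi(S)$. This is nondecreasing in $S$ when $\varphi$ is supermodular. Suppose that $\partial_j\partial_{j'}\varphi\equiv0$ whenever $j$ and $j'$ lie in different parts of a partition. Then $\varphi-\varphi(\emptyset)$ is the sum of its restrictions to the parts, and we call $\varphi$ *additive* over them.

The first lemma is standard; see also [2].

**Lemma 1.** *Let $\varphi$ be supermodular on a nonempty lattice $\mathcal L\subseteq2^V$, and let $y,y'\in\mathbb R^V_+$. Then*
$$\hat\varphi(T)=\max_{S\in\mathcal L}\{\varphi(S)-y(T\setminus S)-y'(S\setminus T)\}$$
*is supermodular on $2^V$. In particular, $\varphi|_{\mathcal L}$ has a supermodular extension.*

*Proof.* If $S,S'$ attain the maxima for $T,T'$, use $S\cap S'$ for $T\cap T'$ and $S\cup S'$ for $T\cup T'$. Element by element, the total penalty does not increase. For large $y,y'$ we have $\hat\varphi=\varphi$ on $\mathcal L$. ∎

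The next lemma is Shearer's inequality [6] for supermodular functions. Its equality case is studied in [11].

**Lemma 2.** *Let $\varphi$ be supermodular on $2^\Omega$, and let $M_1,\dots,M_{2r}\subseteq\Omega$ cover every element exactly $r$ times. Then $\sum_\beta\varphi(M_\beta)\le r(\varphi(\Omega)+\varphi(\emptyset))$. If equality holds and some $M_\beta$ contains exactly one of $j,j'$, then $\partial_j\partial_{j'}\varphi\equiv0$.*

*Proof.* Assume $\varphi(\emptyset)=0$. For an ordering of $\Omega$, let $y_j$ be the value of $\partial_j\varphi$ at the set of predecessors of $j$. Then $\varphi(M)\le y(M)$ for all $M$, and $y(\Omega)=\varphi(\Omega)$. This gives the inequality.

If equality holds, then $\varphi(M_\beta)=y(M_\beta)$ for every ordering and every $\beta$. Take an ordering that lists a set $S$ first, then $j$, then $j'$. Swapping $j$ and $j'$ changes $y(M_\beta)$ by $\pm\partial_j\partial_{j'}\varphi(S)$, which must therefore vanish. ∎

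The third lemma lets us perturb a supermodular function on its zero set. The supermodularity of the maximum below is an observation of Lovász [15].

**Lemma 3.** *Let $P,N:2^W\to\mathbb Z_+$ be supermodular, with $P$ nonincreasing and $N$ nondecreasing. Put $\mathcal X=\{Y:P(Y)=N(Y)=0\}$ and let $\mathcal G\subseteq 2^W$. Suppose that $g:2^W\to\{0,\frac12\}$ vanishes outside $\mathcal X$ and takes equal values on comparable members of $\mathcal G\cap\mathcal X$. Then*
$$f=\tfrac13\big(P+N+\max\{P,N\}+g\big)$$
*is supermodular on $\mathcal G$, and $f-P$ and $N-f$ are nondecreasing on $\mathcal G$.*

*Proof.* The function $\max\{P,N\}$ is supermodular. This is clear when the same function attains the maximum at $Y$ and $Y'$. Otherwise use $P(Y)+N(Y')\le P(Y\cap Y')+N(Y\cup Y')$. So $F=P+N+\max\{P,N\}$ has nonnegative integer slacks.

Let $Y$, $Y'$, $Y\cap Y'$ and $Y\cup Y'$ lie in $\mathcal G$. The slack of $g$ is at least $-1$, and it is nonnegative if neither $Y$ nor $Y'$ is in $\mathcal X$. We may therefore assume that $F$ has slack zero and $Y\in\mathcal X$.

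Then $N(Y\cap Y')=P(Y\cup Y')=0$. The zero slacks of $P$ and $N$ give $P(Y\cap Y')=P(Y')$ and $N(Y\cup Y')=N(Y')$. The slack of the maximum is thus $\min\{P(Y'),N(Y')\}$, and it is zero. Hence $Y\cap Y'$ or $Y\cup Y'$ lies in $\mathcal X$, and both do if $Y'\in\mathcal X$. In each case the slack of $g$ is nonnegative.

Now let $Y\subseteq Y'$ lie in $\mathcal G$, and put $\Delta=N(Y')-N(Y)+P(Y)-P(Y')$. Both $F-3P$ and $3N-F$ increase by at least $\Delta$ from $Y$ to $Y'$. If $\Delta\ge1$, this outweighs the change in $g$. If $\Delta=0$, both sets or neither lie in $\mathcal X$, so $g$ does not change. ∎

### 2.3 An upper bound

**Proposition 4.** *Let $l=0$, $u=n$ and $\mathcal L=\langle\mathcal S\rangle\cup\{\emptyset,J\}$, so that $|\mathcal L|\le\mathrm{Ded}(m)$. Then $R_2(\mathcal L)$ and $R_2(2^J)$ have the same projection onto $(\delta|_{\mathcal S},z)$.*

*Proof.* For any lattice containing $\emptyset$ and $J$, the relaxation $R_2$ is described by supermodularity together with
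$$\delta_\emptyset=1,\qquad \delta,z\ge0,\qquad z_j+\delta_S\le1\ \ (j\in S),\qquad 0\le\delta_S-\delta_T\le z(T\setminus S)\ \ (S\subseteq T).\tag{1}$$

This is the unconstrained case of [5]. The following argument also covers degenerate pairs. The four $\delta$ variables of a block determine probabilities for its five possible patterns. Let $A$ be one of the four parts into which the pair divides $J$. A pattern forces $z$ to vanish on $A$, or forces it not to vanish, or leaves it free. If the last two cases have probabilities $\pi$ and $\pi'$, then (1) gives $z(A)\ge\pi$ and $0\le z_j\le\pi+\pi'$ on $A$. Assigning $\min\{z_j,\pi\}$ to the second case and the remainder to the third yields the required convex combination.

Given $(\delta,z)\in R_2(\mathcal L)$, put $\hat\delta_T=\max_{S\in\mathcal L}\{\delta_S-z(T\setminus S)\}$ for $T\subseteq J$. This is supermodular by Lemma 1. It agrees with $\delta$ on $\mathcal L$, because $\delta_S\le\delta_{S\cap T}\le\delta_T+z(T\setminus S)$ there. Taking $S=J$ shows that $\hat\delta\ge0$, and the other conditions in (1) follow directly from the formula. Hence $(\hat\delta,z)\in R_2(2^J)$. ∎

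## 3 A valid inequality with no short derivation

We construct two words that are joined only by exponentially long sequences of local changes. A short list of prescribed values will force every supermodular function to agree on the two words, while no small family of sets can certify this. The main task is to handle words of length $q$ with only $(1+o(1))\log q$ sets.

Let $m$ be large, and put
$$d=\Big\lfloor\sqrt{m/\log m}\Big\rfloor,\qquad r=\Big\lfloor\frac{m-\sqrt m}{2d}\Big\rfloor,\qquad \kappa=\binom{2r}{r},\qquad q=\big\lfloor(\kappa/2)^{d-3}\big\rfloor .$$
By the prime number theorem, there are distinct primes $p_0,\dots,p_{d-1}$ in $[\kappa/2,\kappa]$. Since $4^r/(2r+1)\le\kappa\le4^r$,
$$m-O\big(\sqrt{m\log m}\big)\le\log q\le m-\sqrt m.\tag{2}$$

### 3.1 Words

Define the *cells* $C_0=\{(0,0)\}$ and $C_i=\{i\}\times\mathbb Z_8$ for $1\le i\le q$, and let $W$ be their union. A *conflict* is a pair $\{(i-1,\sigma),(i,\tau)\}\subseteq W$ with $\tau-2\sigma\notin\{-1,0,1\}$ modulo 8. Let $\Gamma(j)$ be the set of elements in conflict with $j$.

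For $Y\subseteq W$, let $P(Y)$ count the cells that $Y$ misses, and let $N(Y)$ count the conflicts inside $Y$. These functions satisfy the assumptions of Lemma 3. They are also *local*, meaning that each is a sum of terms depending on at most two consecutive cells.

A *word* is a conflict-free set $x$ with exactly one element $(i,x_i)$ in each cell. It is determined by its *digits* $\xi_i\in\{-1,0,1\}$, where $\xi_i\equiv x_i-2x_{i-1}\pmod 8$. Put $\Phi(x)=\sum_{i=1}^q2^{q-i}\xi_i$. A *move* passes from one word to another by changing a single cell.

Let $x^0$ be the all-zero word, and let $x^1$ have $(x_1,x_2,x_3)=(1,2,4)$ and zeros elsewhere. Then $\Phi(x^0)=0$ and $\Phi(x^1)=2^{q-1}$. Word systems of exponential diameter are familiar from reconfiguration problems [12, 18]. The next lemma gives the properties that we need.

**Lemma 5.** *Any two words are joined by moves. A move in a cell $i<q$ preserves $\Phi$, and a move in cell $q$ changes it by at most 2.*

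*Proof.* We show by downward induction on $i$ that $\xi_i$ can be given any value by moves in cells $i,\dots,q$. It suffices to change $\xi_i$ by $\epsilon=\pm1$ within its range. If $i=q$, add $\epsilon$ to $x_q$. If $i<q$, first make $\xi_{i+1}=\epsilon$ and then add $\epsilon$ to $x_i$, which turns $\xi_{i+1}$ into $-\epsilon$. The digits can therefore be set from left to right.

A move in cell $i<q$ changes $\xi_i$ and $\xi_{i+1}$ by integers $\Delta,\Delta'\in[-2,2]$ with $\Delta'+2\Delta\equiv0\pmod8$. Hence $\Delta'=-2\Delta$, and $\Phi$ is preserved. A move in cell $q$ changes only $\xi_q$. ∎

### 3.2 The monomials

**Masks.** For $t\in\mathbb Z_d$, represented in $\{0,\dots,d-1\}$, let $H_t$ be the union of the cells $C_i$ with $i\equiv t\pmod d$. Give every other cell the *$t$-color* $\lfloor(i-t)/d\rfloor\bmod p_t$. Consecutive cells outside $H_t$ have the same $t$-color.

Assign distinct $r$-subsets of $\{1,\dots,2r\}$ to the $t$-colors. The *mask* $M_{t,\beta}$ consists of $H_t$ and all cells whose subset contains $\beta$. For a function $\psi$ on $2^W$, define
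$$D_t(\psi)=r\big(\psi(W)+\psi(H_t)\big)-\sum_{\beta=1}^{2r}\psi(M_{t,\beta}).$$

If $\psi$ is supermodular, Lemma 2 applied to $\psi(H_t\cup\cdot)$ gives $D_t(\psi)\ge0$. If $\psi$ is local, then $D_t(\psi)=0$. Indeed, on any two consecutive cells, $r$ of the masks agree with $W$ and the other $r$ agree with $H_t$.

**Control sets.** Let $K=\{1,\dots,6\}$ and $V=K\cup W$. We abbreviate $\{1,2,5\}$ as $125$, and so on. For $A\subseteq K$ and $Y\subseteq W$, we write $(A,Y)$ for $A\cup Y$ and $\varphi_A(Y)$ for $\varphi(A\cup Y)$. Let $\mathcal Q\subseteq2^K$ consist of the following sets, each with a label and a *model function* on $2^W$.

| Label | Sets | Model function |
|---|---|---|
| $b$ | 1, 15, 16 | $P$ |
| $a$ | 123 | $N$ |
| $h$ | 12, 125, 25, 256, 56, 356, 36, 136, 13 | $(P+N)/2$ |
| $f$ | 14, 4, 24, 34, 234, 23 | $(P+N+\max\{P,N\})/3$ |

Three properties can be read off the table.

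- **(Q1)** The sets with a given label are connected by inclusions among themselves.
- **(Q2)** If $A\subset A'$ have different labels, then $A$ has label $b$ or $A'$ has label $a$.
- **(Q3)** Every set lying between two members of $\mathcal Q$ is in $\mathcal Q$. The only incomparable pairs whose intersection and union are in $\mathcal Q$ are $(12,13)$, $(12,15)$, $(13,16)$ and $(24,34)$.

Put $A^*=256$ and $D(\varphi)=\sum_tD_t(\varphi_{A^*})$. Let $\mathcal M$ be the family of all sets $(A^*,M_{t,\beta})$, so that $|\mathcal M|\le m-\sqrt m$.

**Prescribed values.** For $s\in\mathbb Z_d$ and $\tau\in\mathbb Z_8$, put $I_s=\{i:1\le i\le q,\ i\equiv s \pmod d\}$ and $Y_{s,\tau}=W\setminus\bigcup_{i\in I_s}\Gamma((i,\tau))$. Let $\mathcal S_0$ consist of the following sets:

1. $(A,\emptyset)$ and $(A,W)$ for $A\in\mathcal Q$;
2. $(1,H_t)$, $(1,W\setminus H_t)$, $(123,H_t)$ and $(A^*,H_t)$ for all $t$;
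3. $(1,I_s\times\{\sigma,\tau\})$ for all $s,\sigma,\tau$, including $\sigma=\tau$;
4. $(123,Y_{s,\tau})$ and $(123,Y_{s,\tau}\setminus(I_s\times\{\tau\}))$ for all $s,\tau$;
5. $(123,W\setminus\Gamma(j))$ and $(123,W\setminus\Gamma(j)\setminus\{j\})$ for $j\in C_1\cup C_2\cup C_3$;
6. $(4,x^0)$ and $(4,x^1)$.

Then $|\mathcal S_0|=O(d)=o(\sqrt m)$. For $(A,Y)\in\mathcal S_0$, let $v(A,Y)$ be the value at $Y$ of the model function of $A$, with one exception: we set $v(4,x^1)=1/6$ instead of $0$.

### 3.3 No supermodular function takes the prescribed values

**Lemma 6.** *There is no supermodular $\varphi$ on $2^V$ with $\varphi|_{\mathcal S_0}=v$ and $D(\varphi)=0$.*

*Proof.* Suppose that $\varphi$ is such a function.

*Step 1: four functions.* If $A\subseteq A'$, then $\varphi_{A'}-\varphi_A$ is nondecreasing. If $A,A'\in\mathcal Q$ also have the same label, this difference vanishes at $\emptyset$ and $W$ by item 1, so it is identically zero. By (Q1), $\varphi_A$ depends only on the label of $A$.

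Call the resulting functions $\varphi_a,\varphi_b,\varphi_f,\varphi_h$. The inclusions $1\subset14$ and $23\subset123$, and the pair $(12,13)$, give
$$\partial_j\varphi_b\le\partial_j\varphi_f\le\partial_j\varphi_a,\qquad 2\varphi_h\le\varphi_a+\varphi_b.\tag{3}$$

The last inequality is tight at $W$ and at $H_t$, by items 1 and 2. Hence $D_t(\varphi_a)+D_t(\varphi_b)\le2D_t(\varphi_h)=0$, and so
$$D_t(\varphi_a)=D_t(\varphi_b)=0\quad\text{for all }t.\tag{4}$$

*Step 2: additivity.* Fix $s$. For $i\in I_s$, let $U_i=C_{i-1}\cup C_i\cup C_{i+1}$, where $C_{q+1}=\emptyset$. These sets are disjoint; call their union $U$. If $t\notin\{s-1,s,s+1\}$, then $U$ misses $H_t$ and each $U_i$ has a single $t$-color.

Take $j\in U_i$ and $j'\in U_{i'}$ with $i\ne i'$. Their $t$-colors differ by $(i-i')/d$ modulo $p_t$. The product of the $d-3$ primes $p_t$ with $t\notin\{s-1,s,s+1\}$ is at least $q>|i-i'|/d$. So the colors differ for one such $t$, and some mask $M_{t,\beta}$ contains exactly one of $j,j'$. By (4) and Lemma 2, both $\partial_j\partial_{j'}\varphi_a$ and $\partial_j\partial_{j'}\varphi_b$ vanish at all sets containing $H_t$.

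Items 1 and 2 also give $\varphi_b(H_t)+\varphi_b(W\setminus H_t)=\varphi_b(W)+\varphi_b(\emptyset)$. By Lemma 2, $\partial_j\varphi_b(Y)$ does not depend on $Y\cap H_t$. Hence $\partial_j\partial_{j'}\varphi_b$ vanishes everywhere. It follows that, for $Y\subseteq U$, both $\varphi_b(Y)$ and $\varphi_a(W\setminus Y)$ are additive over the sets $U_i$.

*Step 3: moves.* For $j=(i,\tau)$ with $i\geq 1$, and for $\sigma\ne\tau$, put
$$\alpha_{j,\sigma}=\partial_j\varphi_b(\{(i,\sigma)\}),\qquad\gamma_j=\partial_j\varphi_a(W\setminus\Gamma(j)\setminus\{j\}).$$
By (3) and supermodularity,
$$\alpha_{j,\sigma}\le\partial_j\varphi_f(Y)\le\gamma_j\quad\text{whenever }(i,\sigma)\in Y\subseteq W\setminus\Gamma(j)\setminus\{j\}.\tag{5}$$
In particular, $\alpha_{j,\sigma}\le\gamma_j$. By Step 2 and items 3 and 4,
$$\sum_{i\in I_s}\alpha_{(i,\tau),\sigma}=P(I_s\times\{\sigma,\tau\})-P(I_s\times\{\sigma\})=0,$$
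$$\sum_{i\in I_s}\gamma_{(i,\tau)}=N(Y_{s,\tau})-N\big(Y_{s,\tau}\setminus(I_s\times\{\tau\})\big)=0.$$
So $\alpha_{j,\sigma}=\gamma_j$ in every case, and (5) holds with equality.

Suppose that a move replaces $j$ by $j'$ and takes $x$ to $x'$. Then $x\cup x'$ is conflict-free, so
$$\varphi_f(x)+\gamma_{j'}=\varphi_f(x\cup x')=\varphi_f(x')+\gamma_j.$$
By Lemma 5, $\varphi_f(x)-\sum_{i\ge1}\gamma_{(i,x_i)}$ is the same for all words. The words $x^0$ and $x^1$ differ only in cells 1, 2 and 3, where $\gamma_j=0$ by item 5. Thus $\varphi_f(x^0)=\varphi_f(x^1)$, although the prescribed values are $0$ and $1/6$. ∎

### 3.4 Small families do not detect the contradiction

**Lemma 7.** *Let $\mathcal G\subseteq2^V$ with $|\mathcal G|<2^{q-2}$. There is a function $\varphi$ on $2^V$ that is supermodular on $\mathcal G$ and satisfies $\varphi|_{\mathcal S_0}=v$. Moreover, $\varphi_A$ is local for all $A\supseteq A^*$, and in particular $D(\varphi)=0$.*

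*Proof.* Let $\mathcal G'=\{S\cap W:S\in\mathcal G\}$, and let $\mathcal X$ be as in Lemma 3. For $Y\in\mathcal X$, any choice of one element of $Y$ from each cell is a word. Let $\Phi(Y)$ be the least value of $\Phi$ on these words. Any two of them are joined by at most one move per cell. By Lemma 5, the values of $\Phi$ on comparable members of $\mathcal X$ therefore differ by at most 2.

Since $|\mathcal G'|<2^{q-2}$, there is a $\theta\in\{2,4,\dots,2^{q-1}\}$ such that no $Y\in\mathcal G'\cap\mathcal X$ has $\Phi(Y)\in\{\theta-1,\theta\}$. Put $g(Y)=\frac12$ if $Y\in\mathcal X$ and $\Phi(Y)\ge\theta$, and $g(Y)=0$ otherwise. Then Lemma 3 applies to $g$ and $\mathcal G'$.

For $A\in\mathcal Q$, let $\varphi_A$ be its model function, with $g/3$ added if the label is $f$. We have $g(\emptyset)=g(W)=g(x^0)=0$ and $g(x^1)=\frac12$, so $\varphi|_{\mathcal S_0}=v$.

To define $\varphi_A$ for the other $A\subseteq K$, let $\pi(A)$ count the supersets of $A$ in $K$ that contain no member of $\mathcal Q$. Let $\pi'(A)$ count the subsets of $A$ that lie in no member of $\mathcal Q$. Both functions are supermodular, $\pi$ is nonincreasing, and $\pi'$ is nondecreasing. By (Q3), both vanish exactly when $A\in\mathcal Q$. For $A\notin\mathcal Q$, set
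$$\varphi_A(Y)=\Lambda\big(\pi'(A)-\pi(A)\big)|Y|+\Lambda'\big(\pi(A)+\pi'(A)\big),$$
where $\Lambda$ is large and $\Lambda'$ is much larger. The set $A^*$ has label $h$ and is maximal in $\mathcal Q$, so the locality claim holds. We verify three further properties.

(a) *Each $\varphi_A$ is supermodular on $\mathcal G'$.* For label $f$ this is Lemma 3, and otherwise it is clear.

(b) *If $A\subseteq A'$, then $\varphi_{A'}-\varphi_A$ is nondecreasing on $\mathcal G'$.* If both sets are in $\mathcal Q$, use (Q2) and Lemma 3. If neither is, use the monotonicity of $\pi'-\pi$. If only $A$ is in $\mathcal Q$, then $\pi'(A')-\pi(A')\ge1$. If only $A'$ is, then $\pi'(A)-\pi(A)\le-1$. In these last two cases the choice of $\Lambda$ gives the claim.

(c) *For each $Y$, the function $A\mapsto\varphi_A(Y)$ is supermodular.* Let $A,A'$ be incomparable. If $A\cap A'$ contains no member of $\mathcal Q$, then this set itself contributes 1 to the slack of $\pi$. If $A\cup A'$ lies in no member, it contributes 1 to the slack of $\pi'$. In both cases the choice of $\Lambda'$ suffices. Otherwise $(A,A')$ is one of the four pairs in (Q3), and each of these has slack zero.

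Finally, suppose that $(A,Y)$, $(A',Y')$, their intersection and their union all lie in $\mathcal G$. Put $B=A\cup A'$ and $Y_0=Y\cap Y'$. Properties (a)–(c) give
$$\varphi_B(Y\cup Y')-\varphi_B(Y)\ \ge\ \varphi_B(Y')-\varphi_B(Y_0)\ \ge\ \varphi_{A'}(Y')-\varphi_{A'}(Y_0),$$
$$\varphi_B(Y)-\varphi_A(Y)\ \ge\ \varphi_B(Y_0)-\varphi_A(Y_0)\ \ge\ \varphi_{A'}(Y_0)-\varphi_{A\cap A'}(Y_0).$$
Their sum is the required supermodular inequality. ∎

Write $c\cdot\varphi$ for $\sum_{S\in\mathcal S_0}c_S\varphi(S)$. Lemmas 6 and 7 combine as follows.

**Theorem 8.** *There are $c\in\mathbb Z^{\mathcal S_0}$ and $\lambda\in\mathbb Z_+$ such that*
$$c\cdot\varphi-\lambda D(\varphi)\le0\tag{6}$$
*for every supermodular $\varphi$ on $2^V$, while every function supplied by Lemma 7 has $c\cdot\varphi>0$ and $D(\varphi)=0$.*

*Proof.* The supermodular functions with $D(\varphi)=0$ form a rational polyhedral cone. By Lemma 6, its projection onto $\mathbb R^{\mathcal S_0}$ does not contain $v$. Choose an integer vector $c$ that is positive at $v$ and nonpositive on this projection. Farkas' lemma gives (6) for some real $\lambda$. We may increase $\lambda$, since $D\ge0$ on supermodular functions. ∎

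Both $D$ and $\varphi\mapsto c\cdot\varphi$ vanish on modular functions. For $D$ this follows from locality, and for $c$ it follows by applying (6) to $\pm\varphi$.

**Remark 9.** Inequality (6) has at most $m$ terms. Every expression of it as a nonnegative combination of supermodular inequalities involves at least $2^{q-2}=2^{2^{m-O(\sqrt{m\log m})}}$ sets. By Lemma 1, $\mathrm{Ded}(m)$ sets suffice for any valid inequality with $m$ terms.

## 4 Special case: $k=2$

It remains to turn the functions of Lemma 7 into points that satisfy all the inequalities of [5], including those that involve $l$ and $u$. We do this by exhibiting a convex combination for each block.

**Theorem 10.** *Let $m$ be sufficiently large, and let $0\le l<u\le n$, $u\ge2$ and $n\ge2^m+l$. There are a family $\mathcal S$ of at most $m$ nonempty subsets of $J$ and a linear objective in $\delta|_{\mathcal S}$ such that:*

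1. *its maximum is $0$ both over $X^{l,u}(\mathcal S)$ and over $R_2(\langle\mathcal S\rangle)$;*
2. *if $\mathcal S\subseteq\mathcal F\subseteq2^J$ and its maximum over $R_2(\mathcal F)$ is $0$, then $\log\log|\mathcal F|\ge m-O(\sqrt{m\log m})$.*

*Proof.* By (2), $|V|=8q+7\le2^m$. Regard $V$ as a subset of $J$, and choose $J_1\subseteq J\setminus V$ of size $\max\{l,1\}-1$. Take $\mathcal S=\mathcal S_0\cup\mathcal M$ and the objective $c\cdot\delta-\lambda D(\delta)$.

On $R_2(\langle\mathcal S\rangle)$, the vector $\delta$ is supermodular on $\langle\mathcal S\rangle$. By Lemma 1 and (6), the objective is at most 0. Now let $z$ be the indicator of $J_1\cup\{j\}$ for some $j\in V$. This point is feasible, and its $\delta$ is modular on $2^V$, so its value is 0. This proves part 1.

For part 2, suppose that $|\mathcal F|^2<2^{q-2}$. By (2), it suffices to find a point of $R_2(\mathcal F)$ with positive value. Apply Lemma 7 to $\mathcal G=\{S\cap V:S\in\bar{\mathcal F}\}$. Subtract a modular function from the resulting $\varphi$ so that it vanishes on sets of size at most one. For $S\subseteq V$, put
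$$\eta(S)=\varphi(S)+2\|\varphi\|_\infty\max\{|S|-1,0\}.$$
Then $\eta$ is nondecreasing, is supermodular on $\mathcal G$, and vanishes on sets of size at most one.

Choose $\varepsilon>0$ with $\varepsilon\eta(V)\le1/|V|$, and put $y=(1+\varepsilon\eta(V))/|V|$. Let $z_j$ be $y$ on $V$, $1$ on $J_1$, and $0$ elsewhere. Let $\delta_S=0$ if $S$ meets $J_1$, and otherwise let
$$\delta_S=1-y|S\cap V|+\varepsilon\eta(S\cap V).$$
On nonempty subsets of $V$, this is $\varepsilon\varphi$ plus a modular function. The objective value is therefore $\varepsilon\, c\cdot\varphi>0$.

Fix a block. Let $S_1,S_2$ be the intersections of its generators with $V$, and put $S_0=S_1\cap S_2$ and $S_3=S_1\cup S_2$. Place the following nonnegative weights on two-element subsets of $V$.

| Pair | Weight |
|---|---|
| inside $S_0$ | $\eta(S_0)$ |
| inside $S_i$ but not inside $S_0$, for $i=1,2$ | $\eta(S_i)-\eta(S_0)$ |
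| one element from each of $S_1\setminus S_0$ and $S_2\setminus S_0$ | $\eta(S_0)+\eta(S_3)-\eta(S_1)-\eta(S_2)$ |
| not inside $S_3$ | $\eta(V)-\eta(S_3)$ |

Whenever a weight is positive, a pair of the stated kind exists, and we choose one. The total weight inside $S_i$ is $\eta(S_i)$ for $i=0,\dots,3$. The total weight overall is $\eta(V)$.

Define a random set $Z\subseteq V$ as follows. Each chosen pair has probability $\varepsilon$ times its weight. Each singleton $\{j\}$ has probability $y$ minus the probabilities of the pairs containing $j$. These numbers are nonnegative, and they sum to $y|V|-\varepsilon\eta(V)=1$. Moreover,
$$\Pr[j\in Z]=y,\qquad\Pr[Z\cap S_i=\emptyset]=1-y|S_i|+\varepsilon\eta(S_i).$$
The set $Z\cup J_1$ has $\max\{l,1\}$ or $\max\{l,1\}+1$ elements, so it satisfies the cardinality bounds. Its distribution writes $(\delta,z)$, restricted to the block, as a convex combination of feasible binary points. Hence $(\delta,z)\in R_2(\mathcal F)$. ∎

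**Remark 11.** Suppose that the construction of [5] is iterated, each round adding all pairwise unions and intersections. After $i$ rounds there are at most $m^{2^i}$ sets, so the instance of Theorem 10 requires $m-O(\sqrt{m\log m})$ rounds. Every instance reaches $\langle\mathcal S\rangle$ within $m+\lceil\log m\rceil$ rounds, since each member is a union of at most $2^m$ intersections of original sets.

## 5 General case

For $k\ge3$, blocks impose higher-order conditions on $\delta$. We add a few elements so that a higher-order difference of $\delta$ is constrained only to be supermodular. The use of Möbius inversion below follows the theory of higher-order monotone capacities [3].

**Theorem 12.** *Fix $k\ge3$ and put $w=\binom{k}{\lfloor k/2\rfloor}$. Let $m$ be sufficiently large in terms of $k$, and let $l\ge0$, $l+w<u\le n$ and $n\ge2^m+l$. Then the conclusions of Theorem 10 hold with $R_k$ in place of $R_2$.*

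*Proof.* Choose disjoint subsets $V,E,J_1$ of $J$, with $|E|=w-2\ge1$ and $|J_1|=\max\{l,1\}-1$. Put $J_0=V\cup E$ and
$$\mathcal S=\mathcal M\cup\{S\cup E':S\in\mathcal S_0,\ E'\subseteq E\}.$$
The masks are not duplicated, so $|\mathcal S|\le m-\sqrt m+o(\sqrt m)\le m$. For $S\subseteq V$, define
$$\rho(S)=\sum_{E'\subseteq E}(-1)^{|E'|}\delta_{S\cup E'}.$$
At a binary point, $\rho(S)=\delta_S\prod_{e\in E}z_e$. Our objective is $c\cdot\rho-\lambda D(\delta)$.

*Part 1.* Let $\mathcal L_0=\langle\mathcal S_0\cup\mathcal M\rangle$. Every member of $\mathcal M$ contains $A^*\in\mathcal S_0$. It follows that $S\cup E'\in\langle\mathcal S\rangle$ for all $S\in\mathcal L_0$ and $E'\subseteq E$.

Given $S,T\in\mathcal L_0$, let $A_1,\dots,A_w$ be the sets $S\setminus T$, $T\setminus S$ and the singletons of $E$. Let $\tau_1,\dots,\tau_w$ be the $\lfloor k/2\rfloor$-subsets of $\{1,\dots,k\}$. The $k$ sets
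$$T_a=(S\cap T)\cup\bigcup_{i:\,a\in\tau_i}A_i,\qquad a=1,\dots,k,$$
belong to $\langle\mathcal S\rangle$, and $\bigcap_{a\in\tau_i}T_a=(S\cap T)\cup A_i$. Their block therefore contains all variables that occur in the slacks of $\rho$ and $\delta-\rho$ at $(S,T)$.

Both slacks are nonnegative at binary points. Thus $\rho$ and $\delta-\rho$ are supermodular on $\mathcal L_0$ throughout $R_k(\langle\mathcal S\rangle)$. By Lemma 1, $D(\delta-\rho)\ge0$, and the objective is at most $c\cdot\rho-\lambda D(\rho)\le0$. As before, the indicator of $J_1\cup\{j\}$ with $j\in V$ has value 0.

*Part 2: a point with positive value.* Suppose that $2^{2^k}|\mathcal F|^k+1<2^{q-2}$. By (2), it again suffices to find a point of $R_k(\mathcal F)$ with positive value. Apply Lemma 7 to $\mathcal G=\{S\cap V:S\in\bar{\mathcal F}\}\cup\{\emptyset\}$, and subtract a constant so that $\varphi(\emptyset)=0$. Extend $\varphi$ to subsets of $J_0$ by making it zero on all sets that meet $E$.

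Call $Z\subseteq J_0$ *admissible* if $1\le|Z|\le w+1$ and both of the following hold:

- if $E\subseteq Z$, then $|Z\cap V|\le1$;
- if $Z\cap A^*=\emptyset$, then $Z\cap W$ lies within two consecutive cells.

Let $\mu$ be the uniform distribution on admissible sets. Put $\delta_S=0$ if $S$ meets $J_1$, and otherwise put
$$\delta_S=\mu\{Z:Z\cap S=\emptyset\}+\varepsilon\varphi(S\cap J_0).$$
Let $z_j=1-\delta_{\{j\}}$. By the first condition, $\rho-\varepsilon\varphi$ is modular on $2^V$. By the second condition and Lemma 7, $Y\mapsto\delta_{A^*\cup Y}$ is local. The objective value is therefore $\varepsilon\,c\cdot\varphi>0$.

Fix a block. Let $\mathcal L$ be the lattice consisting of $\emptyset$, $J_0$ and the intersections of the block's members with $J_0$. We will construct a signed measure $\nu$ on nonempty subsets of $J_0$ of size at most $w+1$. It will be nonnegative on inadmissible sets and will satisfy
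$$\nu\{Z:Z\cap S=\emptyset\}=\varphi(S)\tag{7}$$
for all $S\in\mathcal L$ and all singletons $S\subseteq J_0$.

This suffices. Taking $S=\emptyset$ shows that $\nu$ has total mass zero, so $\mu+\varepsilon\nu$ is a probability distribution for small $\varepsilon>0$. The sets $Z\cup J_1$ satisfy the cardinality bounds, so this distribution gives the required convex combination. One $\varepsilon$ serves all of the finitely many blocks.

*Matching the members of $\mathcal L$.* For $B\in\mathcal L$, let $B\cup A_1,\dots,B\cup A_s$ be the minimal members of $\mathcal L$ that strictly contain $B$, with each $A_i$ disjoint from $B$. The sets $A_i$ are pairwise disjoint.

We claim that $s\le w$. Pick $j_i\in A_i$, and consider the set of generators of the block that contain $j_i$. If this set for $i$ were contained in the one for $i'\ne i$, every member of $\mathcal L$ containing $j_i$ would contain $j_{i'}$. This fails for $B\cup A_i$. So these sets form an antichain, and Sperner's theorem gives $s\le w$.

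By Möbius inversion and inclusion–exclusion, $\varphi(S)=\sum_{B\in\mathcal L,\,B\supseteq S}\omega(B)$ for $S\in\mathcal L$, where
$$\omega(B)=\sum_{I\subseteq\{1,\dots,s\}}(-1)^{|I|}\varphi\Big(B\cup\bigcup_{i\in I}A_i\Big).\tag{8}$$
Suppose that $Z$ misses $B$ and meets every $A_i$. Then a member $S$ of $\mathcal L$ misses $Z$ exactly when $S\subseteq B$. To obtain (7) on $\mathcal L$, it is therefore enough to put the mass $\omega(B)$ on one such $Z$ for each $B$.

Assume that $\omega(B)\ne0$. Then $B\subseteq V$, so $s\ge1$. Only indices in $I_0=\{i:A_i\subseteq V\}$ contribute to (8). Form $Z$ by picking one element from each $A_i$, taken from $E$ whenever possible, so that $|Z\cap V|=|I_0|$. One of the following cases applies.

- If $|I_0|\le1$, then $Z$ is admissible.
- If $|I_0|\ge2$ and $E\subseteq Z$, then $|I_0|=2$, because $s\le w$. Now (8) is a slack of $\varphi$ on four sets of $\mathcal G$, so $\omega(B)\ge0$.
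- If $E\not\subseteq Z$ and $A^*\not\subseteq B$, add an element of $A^*\setminus B$ to $Z$. The result is admissible.
- Suppose that $E\not\subseteq Z$ and $A^*\subseteq B$. By Lemma 7, on subsets of $V$ containing $A^*$, the function $\varphi$ is a sum of terms that each depend only on $K$ and two consecutive cells. Some term contributes a nonzero amount to (8). Every $A_i$ with $i\in I_0$ must meet the elements on which that term depends, since otherwise its contribution cancels. Picking the representatives there makes $Z$ admissible.

*Matching the singletons.* Let $j\in J_0$ with $\{j\}\notin\mathcal L$. The smallest member of $\mathcal L$ containing $j$ contains some $j'\ne j$. Put $Z=\{j',2\}$ if $j,j'\in W$, recalling that $2\in A^*$, and put $Z=\{j'\}$ otherwise.

Both $Z$ and $Z\cup\{j\}$ are admissible, and they meet the same members of $\mathcal L$. Moving mass between them preserves (7) on $\mathcal L$ and at all other singletons, and lets us enforce it at $\{j\}$. Doing this for each such $j$ completes the construction of $\nu$. ∎

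## 6 Conclusions

The two auxiliary monomials of [5] generate a lattice of Dedekind size when the construction is repeated on $m$ monomials. We have shown that this growth is necessary in the worst case, up to a lower-order term in the top exponent. It remains necessary when convex hulls for any fixed number of monomials are available, provided that the cardinality bounds are a constant distance apart or more.

For $k=2$ without cardinality bounds, the worst-case value of $\log\log|\mathcal F|$ lies between $m-O(\sqrt{m\log m})$ and $m-\frac12\log m+O(1)$, and we do not know the correct second term. With cardinality bounds, we do not know whether any function of $m$ bounds the number of monomials needed to reach $R_2(2^J)$. It is also open whether approximating this limit can require doubly exponentially many monomials.
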